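# A sharp step-size condition for norm convergence of a composite algorithm for linear accretive and nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration of a nonexpansive mapping composed with a forward–backward step, when the step sizes $r_n$ vary in a compact admissible interval. For linear operators in a Hilbert space, we prove norm convergence whenever $\Sigma_N=1+\sum_{n<N}(r_n-r_*)^2$ satisfies $\sum_N \log N/(N\Sigma_N)=\infty$ for some $r_*$. No weaker bound on the growth of $\Sigma_N$ suffices, even for decreasing step sizes. In particular, for a constant Mann parameter and $r_n=r_*+n^{-a}(\log n)^b$ with $a>0$, all linear problems in Hilbert spaces give norm convergence iff $a>1/2$, or $a=1/2$ and $b\le 1/2$. The counterexamples also exist in every $L_p[0,1]$, $1<p<\infty$. As an application, Sakai's theorem on quasi-periodic products of projections fails for two linear firmly nonexpansive operators.

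**Keywords:** Accretive operator, nonexpansive operator, norm convergence, variable step size.

**2020 MSC:** 47H06, 47H09, 47J26, 47D06.

## 1. Introduction and preliminaries

Let $E$ be a real Banach space. Let $T:E\to E$ be nonexpansive, $A:E\to E$ be $\beta$-inverse strongly accretive, and $B$ be m-accretive with resolvents $J_s=(I+sB)^{-1}$. To find a point of $\Omega=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$, one may use the composite algorithm

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)TJ_{r_n}(x_n-r_nAx_n).\tag{1.1}$$

It goes back to Takahashi and Toyoda [19]; see also [15, 18]. Zhao [21] considered it in uniformly convex, 2-uniformly smooth spaces, where $\|x+y\|^2\le\|x\|^2+2\langle y,\mathfrak J x\rangle+\kappa\|y\|^2$ for the duality mapping $\mathfrak J$ and a constant $\kappa$. Zhao obtained weak convergence when $\Omega\ne\emptyset$ and

$$0<\alpha\le\alpha_n\le\bar\alpha<1,\qquad 0<r\le r_n\le\bar r<2\beta/\kappa.\tag{1.2}$$

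In a Hilbert space $\kappa=1$. Condition (1.2) says nothing about how the step sizes vary.

For nonlinear operators, weak convergence is the most one can expect, even with constant parameters [3, 4, 6]. For linear operators, the classical results point the other way. Iterates of a linear or odd averaged mapping converge in norm [1]. So does the proximal point algorithm for an odd maximal monotone operator, with arbitrary step sizes bounded below [2]. Products of orthogonal projections converge in norm in periodic order [5], and Sakai [16] extended this to quasi-periodic orders, in which every projection recurs with bounded gaps. Divergent products of projections exist [10, 11], but they necessarily neglect some projection for arbitrarily long periods.

Since (1.1) uses every operator at every step, one might expect norm convergence for linear data. We show that this is false, already for $r_n=1+n^{-1/3}$, and we find the exact threshold in Hilbert spaces.

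The usual treatment of variable step sizes regards their variation as a summable error; see, for example, [12]. This leads to the condition $\sum|r_n-r_*|<\infty$, which the Cauchy–Schwarz inequality improves to $\sum(r_n-r_*)^2<\infty$. The true threshold lies beyond both. The sum $\sum_{n<N}(r_n-r_*)^2$ may grow like $\log^2N$, but not like $\log^{2+\varepsilon}N$ (Theorems 2.1 and 2.2, Corollary 2.3). For linear operators in $L_p$ with $p\ge2$, and for odd nonlinear operators in Hilbert spaces, we identify the critical power $a=1/2$ for $r_n=r_*+n^{-a}$, but not the logarithmic correction.

The convergence proof adds an artificial damping with a complex coefficient. When the damping is strong, an estimate in the spirit of Kato's theory of smooth perturbations [9] gives polynomial decay. Interpolation in the coefficient, as in Stein [17], then returns to the actual damping. The counterexamples move a unit vector to weak infinity at almost no cost, an idea shared with [3, 6, 10]. Here the operators that do this are obtained from a divided difference in a reproducing kernel space. We pass between discrete and continuous time by means of almost-orbits in the sense of [13].

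We call the problem *linear* if $T$ and $A$ are linear and the graph of $B$ is a subspace. Affine problems with $\Omega\neq\emptyset$ reduce to this case by translation. For a linear problem, the resolvent identity reads

$$sJ_s-tJ_t=(s-t)J_sJ_t=(s-t)J_tJ_s.\tag{1.3}$$

We write $B_s=(I-J_s)/s$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $H$ be a real Hilbert space. Let $Z_1,\dots,Z_m$ be linear $\gamma$-inverse strongly monotone operators on $H$. This means that each $I-2\gamma Z_i$ is nonexpansive, so the adjoints have the same property. Put

$$D=\frac1{2\gamma}\sum_i(Z_i+Z_i^*),\qquad d(x)=\langle Dx,x\rangle^{1/2}.$$

Then $d$ is a bounded seminorm, $\ker D=\bigcap_i\ker Z_i$, and

$$\sum_i\|Z_ix\|^2\le d(x)^2,\qquad \sum_i\|Z_i^*x\|^2\le d(x)^2.\tag{1.4}$$

For sequences of operators, we write $P_n\equiv Q_n$ if $|\langle(P_n-Q_n)x,y\rangle|\le Cd(x)d(y)$ for all $n,x,y$. Thus $D\equiv0$ and $Z_i+Z_i^*\equiv0$. Also $P_nM_nQ_n\equiv0$ whenever $\sup\|M_n\|<\infty$ and $\|P_n^*x\|+\|Q_nx\|\le Cd(x)$.

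**Definition 1.1.** Let $\tau_n\in[\tau,1]$ with $\tau>0$, and let $\{w_n\}$ be a bounded sequence in $\mathbb R^m$. Bounded linear operators $W_n$ form a *scheme* for $Z_1,\dots,Z_m$, with lengths $\tau_n$ and weights $w_n$, if

- (S1) $\max\{\|W_nx\|^2,\|W_n^*x\|^2\}\le\|x\|^2-c\,d(x)^2$ for all $n$ and $x$;
- (S2) $I-W_n\equiv\tau_n\sum_iw_{n,i}Z_i$.

We then put $t_n=\sum_{k<n}\tau_k$ and $w(t)=w_n$ for $t_n\le t<t_{n+1}$.

**Lemma 1.2.** *Consider a linear problem in $H$ satisfying (1.2), and let $r_*\in[r,\bar r]$. The operators $W_n=\alpha_nI+(1-\alpha_n)TJ_{r_n}(I-r_nA)$ form a scheme for $Z_1=I-T$ and $Z_2=A+B_{r_*}$, with $\tau_n=1-\alpha_n$ and $w_n=(1,r_n)$. Moreover, $\ker D=\Omega$.*

*Proof.* The operators $I-T$, $A$ and $B_{r_*}$ are inverse strongly monotone, and $d(x)^2$ is a constant multiple of the sum of their quadratic forms. Hence these operators and their adjoints are bounded at $x$ by $Cd(x)$. If $-Ax\in Bx$, then $\langle Ax,x\rangle\le0$, so $Ax=0$. This gives $\ker D=\Omega$.

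Let $s=r_n$. By (1.3),

$$B_s-B_{r_*}=(r_*-s)B_{r_*}B_s=(r_*-s)B_sB_{r_*}.\tag{1.5}$$

Therefore $\|B_sx\|+\|B_s^*x\|\le Cd(x)$ and $B_s\equiv B_{r_*}$. Expanding $V=(I-Z_1)(I-sB_s)(I-sA)$ gives (S2).

Now put $y=x-sAx$, $z=J_sy$ and

$$Q=2\langle x-Vx,x\rangle=\|x\|^2-\|Vx\|^2+\|x-Vx\|^2.$$

Since $\|x\|\ge\|y\|\ge\|z\|\ge\|Tz\|=\|Vx\|$, we have

$$Q\ge\|x\|^2-\|y\|^2\ge s(2-s/\beta)\langle Ax,x\rangle,\qquad Q\ge\|y\|^2-\|z\|^2\ge s\langle B_sy,y\rangle.$$

So $y$, $z$ and $Tz$ are within $C\sqrt Q$ of $x$, and

$$2\langle Z_1z,z\rangle=\|z\|^2-\|Tz\|^2+\|z-Tz\|^2\le CQ.$$

The square roots of these quadratic forms are bounded seminorms. It follows that $\langle Z_1x,x\rangle+\langle B_sx,x\rangle\le CQ$. By (1.5), $\langle B_{r_*}x,x\rangle\le CQ+C\sqrt Q\,d(x)$. Hence $d(x)^2\le CQ$.

Finally, every linear nonexpansive $V$ satisfies

$$\|x\|^2-\|\alpha_nx+(1-\alpha_n)Vx\|^2\ge2\alpha_n(1-\alpha_n)\langle x-Vx,x\rangle,\tag{1.6}$$

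and the right side does not change when $V$ is replaced by $V^*$. This proves (S1). □

**Lemma 1.3.** *Let $P_n$ be bounded linear operators with $\|P_n^*y\|^2\le\|y\|^2-c\,d(y)^2$. Suppose that $u_{n+1}=P_nu_n+f_n$, where $|\langle f_n,y\rangle|\le\varepsilon_nd(y)+\varepsilon_n'\|y\|$ for all $y$. Then, for $N>k$,*

$$\|u_N-P_{N-1}\cdots P_ku_k\|\le\Big(c^{-1}\sum_{n\ge k}\varepsilon_n^2\Big)^{1/2}+\sum_{n\ge k}\varepsilon_n'.$$

*Proof.* Take a unit vector $\phi_N$ and put $\phi_n=P_n^*\phi_{n+1}$. Then $\|\phi_n\|\le1$ and $c\sum_{n=k}^{N-1}d(\phi_{n+1})^2\le1$. The inner product of $u_N-P_{N-1}\cdots P_ku_k$ with $\phi_N$ equals $\sum_{n=k}^{N-1}\langle f_n,\phi_{n+1}\rangle$. Apply the Cauchy–Schwarz inequality. □

A linear map $K$ from a subspace $X\subset H$ into $H$ is *skew* if $\langle Kv,v\rangle=0$ on $X$. Part (a) below is the Cayley transform argument of Phillips [14].

**Lemma 1.4.**

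*(a) Let $K$ be skew on $X$ and let $\mu>0$. There is a linear $\mu$-inverse strongly monotone operator $Y$ on $H$ with $Y(v+\mu Kv)=Kv$ for $v\in X$. In particular, $\|Y\|\le1/\mu$.*

*(b) Let $K_1,\dots,K_m$ be skew on $X$, and suppose that $Z_i(v+\mu_iK_iv)=K_iv$ on $X$ for some $\mu_i>0$. Let $\{W_n\}$ be a scheme for $Z_1,\dots,Z_m$ consisting of invertible operators. Suppose that a continuous, piecewise $C^1$ curve $u(t)\in X$ of unit vectors, defined for large $t$, tends weakly to $0$ and satisfies*

$$u'=-\sum_i\tilde w_i(t)K_iu,\qquad\|K_iu(t)\|\le\eta(t).$$

*Suppose also that $\tilde w$ is bounded and that $\eta$ and $\tilde w-w$ are square integrable at infinity. Then $W_{n-1}\cdots W_0x_0$ fails to converge in norm for some $x_0$.*

*Proof.* (a) The map $v+\mu Kv\mapsto v-\mu Kv$ is a linear isometry on a subspace. Extend it by continuity, and by zero on the orthogonal complement, to a nonexpansive operator $M$. Put $Y=(I-M)/(2\mu)$.

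(b) For $v\in X$ we have $K_iv-Z_iv=\mu_iZ_iK_iv$. By (1.4),

$$|\langle K_iu(t)-Z_iu(t),y\rangle|\le C\eta(t)d(y).\tag{1.7}$$

Taking $y=u(t)$ and summing over $i$ gives $d(u(t))\le C\eta(t)$.

Put $u_n=u(t_n)$ and $\varepsilon_n=\int_{t_n}^{t_{n+1}}\eta$, so that $\sum\varepsilon_n^2<\infty$. On $[t_n,t_{n+1}]$ we have $\|u(t)-u_n\|\le C\varepsilon_n$. Averaging over this interval gives $d(u_n)\le C\varepsilon_n$. Now

$$u_{n+1}-W_nu_n=\Big(I-W_n-\tau_n\sum_iw_{n,i}Z_i\Big)u_n+\int_{t_n}^{t_{n+1}}\Big(u'+\sum_iw_{n,i}Z_iu_n\Big)dt,$$

and the integrand equals

$$\sum_i\big[(w_{n,i}-\tilde w_i)K_iu+w_{n,i}(Z_iu-K_iu)+w_{n,i}Z_i(u_n-u)\big].$$

By (S2), (1.4) and (1.7), Lemma 1.3 applies with $P_n=W_n$, with errors $C\varepsilon_n$ and $\varepsilon_n'=C\int_{t_n}^{t_{n+1}}|\tilde w-w|\eta$. The latter are summable.

For a large $k$, choose $x_0$ so that its orbit has $x_k=u_k$. Then $\|x_n-u_n\|\le1/4$ for all $n\ge k$. A norm limit of $\{x_n\}$ would have norm at least $3/4$. Since $u_n\rightharpoonup0$, it would also have norm at most $1/4$. □

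We also use four known results.

**Lemma 1.5** ([1])**.** *The iterates of an odd, asymptotically regular, nonexpansive self-mapping of a uniformly convex Banach space converge in norm.*

**Lemma 1.6** ([7])**.** *Let $V$ be a nonexpansive self-mapping of a Banach space with a fixed point. If $y_{n+1}=\alpha_ny_n+(1-\alpha_n)Vy_n$ with $\alpha_n\in[\alpha,\bar\alpha]\subset(0,1)$, then $\|y_n-Vy_n\|\to0$.*

**Lemma 1.7** ([20])**.** *If $E$ is 2-uniformly smooth, there is $c>0$ such that, for $\phi,\psi\in E^*$ and $\theta\in[0,1]$,*

$$\|\theta\phi+(1-\theta)\psi\|^2\le\theta\|\phi\|^2+(1-\theta)\|\psi\|^2-c\,\theta(1-\theta)\|\phi-\psi\|^2.$$

**Lemma 1.8** ([8, Chapter 4])**.** *Let $H$ be separable and $1<p<\infty$. There are a linear isometry $\iota:H\to L_p[0,1]$ and a multiplicative map $\Gamma$ from linear contractions of $H$ to linear contractions of $L_p[0,1]$ such that $\Gamma(S)\iota=\iota S$. The map $\Gamma$ takes strongly continuous semigroups to strongly continuous semigroups.*

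Here $\iota$ is a multiple of the Gaussian embedding, and $\Gamma$ is second quantization.

## 2. Main results

**Theorem 2.1.** *Let $H$ be a real Hilbert space. Consider a linear problem in $H$ with parameters satisfying (1.2). Let $r_*\in[r,\bar r]$ and put $\Sigma_N=1+\sum_{n<N}(r_n-r_*)^2$. If*

$$\sum_{N\ge2}\frac{\log N}{N\,\Sigma_N}=\infty,\tag{2.1}$$

*then the sequence (1.1) converges in norm to the orthogonal projection of $x_0$ onto $\Omega$.*

*More generally, let $\{W_n\}$ be any scheme, and suppose that (2.1) holds for $\Sigma_N=1+\sum_{n<N}|w_n-w_*|^2$ with some $w_*\in\mathbb R^m$. Then $W_{n-1}\cdots W_0$ converges strongly to the orthogonal projection onto $\ker D$.*

*Proof.* By Lemma 1.2, it suffices to prove the second assertion. By (S2) and (1.4), both $W_n$ and $W_n^*$ fix $\ker D$ pointwise. We may therefore assume that $x_0\perp\ker D$, and we must show that $x_n=W_{n-1}\cdots W_0x_0\to0$.

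*Step 1. Reduction to a differential equation.* Put

$$K_i=\tfrac12(Z_i-Z_i^*),\qquad K_0=\sum_{i=1}^mw_{*,i}K_i,\qquad\rho(t)=w(t)-w_*.$$

These operators are skew-adjoint, and (1.4) gives $\sum_{i=1}^m\|K_ix\|^2\le d(x)^2$. Complexify $H$. For $\lambda\in\mathbb C$, let $U_\lambda(t,s)$ be the propagator of

$$u'=-\Big(K_0+\sum_{i=1}^m\rho_i(t)K_i+\lambda D\Big)u.\tag{2.2}$$

It is an entire function of $\lambda$. Every solution satisfies

$$\frac d{dt}\|u\|^2=-2(\operatorname{Re}\lambda)\,d(u)^2,\tag{2.3}$$

so $U_\lambda(t,s)$ is a contraction when $\operatorname{Re}\lambda\ge0$ and $t\ge s$. In Steps 2–4 we shall prove that

$$\lim_{t\to\infty}U_1(t,s_0)y=0\qquad\text{for all }s_0\ge0\text{ and }y\perp\ker D.\tag{2.4}$$

We first deduce the theorem from this. Put $P_n=U_1(t_{n+1},t_n)=e^{-\tau_nG_n}$, where $G_n=\sum_iw_{n,i}K_i+D$. Since $\|G_nx\|+\|G_n^*x\|\le Cd(x)$, the exponential series gives $P_n\equiv I-\tau_nG_n\equiv W_n$.

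For $y(t)=e^{-tG_n^*}y$ and $0\le t\le\tau_n$, we have $d(y)\le d(y(t))+C\int_0^{\tau_n}d(y(s))\,ds$. Averaging in $t$ gives

$$c\,d(y)^2\le2\int_0^{\tau_n}d(y(t))^2dt=\|y\|^2-\|P_n^*y\|^2.$$

Apply Lemma 1.3 with $u_n=x_n$ and $\varepsilon_n=Cd(x_n)$. Together with (2.4), it shows that for every $k$,

$$\limsup_N\|x_N\|^2\le C\sum_{n\ge k}d(x_n)^2.$$

The series converges by (S1), so $x_N\to0$.

*Step 2. A bound on the time spent near any one direction.* Fix $\lambda$ with $\Lambda=\operatorname{Re}\lambda\ge1$. For a function $u$ on an interval $\mathcal I$, put

$$[u]_{\mathcal I}=\sup_{\|\phi\|=1}\Big(\int_{\mathcal I}|\langle u(t),\phi\rangle|^2dt\Big)^{1/2}.$$

Let $S_t=e^{-t(K_0+\lambda D)}$, and write $[\![y]\!]$ for this quantity for the function $t\mapsto S_ty$ on $(0,\infty)$. As in (2.3),

$$\int_0^\infty d(S_t^*\phi)^2dt\le\frac{\|\phi\|^2}{2\Lambda}.\tag{2.5}$$

In particular, $[\![y]\!]\le M$ whenever

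$$|\langle y,\phi\rangle|\le Md(\phi)\qquad\text{for all }\phi.\tag{2.6}$$

Let $u$ solve (2.2) on an interval $\mathcal I=[s_1,s_2]$ with $\int_{\mathcal I}|\rho|^2\le\Lambda/2$. Extend it to a function $\bar u$ on $[s_1,\infty)$ by $\bar u(t)=S_{t-s_2}u(s_2)$ for $t>s_2$. Duhamel's formula gives

$$\bar u(t)=S_{t-s_1}u(s_1)-e(t),\qquad e(t)=\int_{\mathcal I\cap[s_1,t]}\sum_i\rho_i(s)S_{t-s}K_iu(s)\,ds.$$

Let $\|\phi\|=1$. Use the Cauchy–Schwarz inequality in $s$ and $i$, and then substitute $v=t-s$. By (2.5),

$$\begin{aligned}
\int_{s_1}^\infty|\langle e(t),\phi\rangle|^2dt
&\le\frac\Lambda2\int_0^\infty\sum_i\int_{\mathcal I}|\langle u(s),K_i^*S_v^*\phi\rangle|^2\,ds\,dv\\
&\le\frac\Lambda2\,[u]_{\mathcal I}^2\int_0^\infty d(S_v^*\phi)^2dv\le\frac14[u]_{\mathcal I}^2.
\end{aligned}$$

Hence $[\bar u]_{[s_1,\infty)}\le[\![u(s_1)]\!]+\frac12[u]_{\mathcal I}$. The left side dominates both $[\![u(s_2)]\!]$ and the finite number $[u]_{\mathcal I}$. Therefore both are at most $2[\![u(s_1)]\!]$.

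Now let $u$ solve (2.2) on $[s,s+L]$, and suppose that $y=u(s)$ satisfies (2.6) and that $\int_s^{s+L}|\rho|^2\le\Sigma$. Divide this interval into at most $1+2\Sigma/\Lambda$ intervals of the preceding kind. Iterating the estimate and summing the squares gives

$$[u]_{[s,s+L]}\le4\cdot4^{\Sigma/\Lambda}M.\tag{2.7}$$

*Step 3. Decay under strong damping.* Suppose in addition that $\|y\|\le1$ and $L\ge1$. By (2.2) and (2.3), $\int_s^{s+L}\|u'\|^2\le C|\lambda|^2$. Put $\ell=L^{1/3}$. There is a subinterval of length $\ell$ on which $\int\|u'\|^2\le C|\lambda|^2\ell/L$. On this subinterval the oscillation of $u$ is at most

$$C|\lambda|\ell L^{-1/2}=C|\lambda|L^{-1/6}.$$

Test (2.7) with a unit vector in the direction of one value of $u$ on this subinterval. Since $\|u\|$ is nonincreasing, we obtain

$$\ell^{1/2}\big(\|u(s+L)\|-C|\lambda|L^{-1/6}\big)\le[u]_{[s,s+L]}.$$

Thus

$$\|U_\lambda(s+L,s)y\|\le CL^{-1/6}\big(4^{\Sigma/\Lambda}M+|\lambda|\big),\tag{2.8}$$

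where $C$ is independent of $\lambda,s,L,\Sigma,M$ and $y$.

*Step 4. Interpolation.* The range of $D$ is dense in $(\ker D)^\perp$ and the propagators are contractions. So it suffices to prove (2.4) for $y\in\operatorname{Ran}D$ with $\|y\|\le1$. Put $u(t)=U_1(t,s_0)y$, and suppose to the contrary that $\inf_t\|u(t)\|>0$.

For large $k$, put

$$N_k=2^{32^k},\qquad y_k=u(t_{N_k}),\qquad\Lambda_k=1+2\cdot32^{-k}\,\Sigma_{N_{k+1}}.$$

Both $|\langle y,\phi\rangle|$ and $|\langle u'(t),\phi\rangle|$ are at most $Cd(\phi)$. So $y_k$ satisfies (2.6) with $M=CN_k$. The interval $[t_{N_k},t_{N_{k+1}}]$ has length at least $N_k^{30}$. The integral of $|\rho|^2$ over it is at most $\Sigma_{N_{k+1}}$, and $4^{\Sigma_{N_{k+1}}/\Lambda_k}\le N_k$.

Suppose that $\Lambda_k\le N_k^2$, and consider

$$f(\lambda)=\frac{\Lambda_k}{\Lambda_k+\lambda}\,U_\lambda(t_{N_{k+1}},t_{N_k})y_k,\qquad0\le\operatorname{Re}\lambda\le\Lambda_k.$$

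This function is analytic and bounded by $\|y_k\|$ on the strip. On the line $\operatorname{Re}\lambda=\Lambda_k$, estimate (2.8) gives

$$\|f(\lambda)\|\le CN_k^{-5}(N_k^2+\Lambda_k)\le CN_k^{-3}.$$

The three lines theorem, applied at $\lambda=1$, yields

$$\|y_{k+1}\|\le\Big(1+\frac1{\Lambda_k}\Big)\|y_k\|^{1-1/\Lambda_k}\big(CN_k^{-3}\big)^{1/\Lambda_k}\le\|y_k\|\,N_k^{-1/\Lambda_k}.$$

The last inequality holds for large $k$ because $\|y_k\|$ is bounded below.

Since $\|y_k\|$ is nonincreasing with a positive limit, the sum of $32^k/\Lambda_k$ over these indices is finite. The indices with $\Lambda_k>N_k^2$ also contribute a finite amount. Hence $\sum_k32^k/\Lambda_k<\infty$. In particular $\Lambda_k\to\infty$, and it follows that $\sum_k32^{2k}/\Sigma_{N_{k+1}}<\infty$. But

$$\sum_{N_{k+1}<N\le N_{k+2}}\frac{\log N}{N\Sigma_N}\le\frac{(\log N_{k+2})^2}{\Sigma_{N_{k+1}}}\le\frac{32^{2k+4}}{\Sigma_{N_{k+1}}}.$$

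This contradicts (2.1) and proves (2.4). □

In the next theorem the step sizes are prescribed first, and the operators are constructed afterwards.

**Theorem 2.2.** *Let $\delta$ be a $C^3$ function on a half-line. Suppose that $\delta(t)\to0$ as $t\to\infty$, that $\delta'$ has no zeros, and that*

$$t|\delta''(t)|+t^2|\delta'''(t)|\le C|\delta'(t)|,\qquad\int^\infty\frac{dt}{(t^2\delta'(t))^2}<\infty.\tag{2.9}$$

*Let $r_*>0$, let $r_n>0$ satisfy $r_n=r_*+\delta(n)$ for large $n$, and let $\alpha_n=\alpha\in(0,1)$. Then there are linear firmly nonexpansive operators $T$ and $Y$ on a separable Hilbert space with the following property. For each of the choices $(A,B)=(0,Y)$ and $(A,B)=(Y,0)$, condition (1.2) holds, and (1.1) fails to converge in norm for some $x_0$.*

*Proof.* Put $\tau=1-\alpha$, so that $t_n=\tau n$. For large $\sigma$, put $G(\sigma)=r_*+\delta(e^\sigma/\tau)$. By (2.9), the first two derivatives of $\log|G'|$ are bounded. Extend $G$ to a strictly monotone $C^3$ function on $\mathbb R$ with this property. Then $|G''|+|G'''|\le C_0|G'|$ for some $C_0$.

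Consider the symmetric function

$$q(\sigma,\xi)=\frac{e^{-\sigma}-e^{-\xi}}{G(\sigma)-G(\xi)}=-\frac{\int_0^1e^{-\sigma-v(\xi-\sigma)}dv}{\int_0^1G'(\sigma+v(\xi-\sigma))\,dv},$$

where the last expression defines it on the diagonal. The first two $\xi$-derivatives of each integral are bounded by a constant times the modulus of that integral. Also $|G'(\xi)|\ge e^{-C_0|\xi-\sigma|}|G'(\sigma)|$. Hence

$$|\partial_\xi^jq(\sigma,\xi)|\le C\frac{e^{-\sigma}}{|G'(\sigma)|}e^{(C_0+1)|\xi-\sigma|},\qquad j=0,1,2.\tag{2.10}$$

Put $\nu=C_0+2$. Let $H$ be the Sobolev space $W^{2,2}(\mathbb R)$ with the inner product

$$\langle f,g\rangle=\frac1{4\nu^3}\int(\nu^2f-f'')(\nu^2g-g'').$$

The function $R(\xi)=(1+\nu|\xi|)e^{-\nu|\xi|}$ satisfies $(\nu^2-\partial^2)^2R=4\nu^3\delta_0$, where $\delta_0$ is the Dirac measure. So its translates $R_\sigma=R(\cdot-\sigma)$ are linearly independent, and $\langle f,R_\sigma\rangle=f(\sigma)$ for $f\in H$. In particular, $\|R_\sigma\|=1$ and $R_\sigma\rightharpoonup0$ as $\sigma\to\infty$. The derivative $R'(\xi)=-\nu^2\xi e^{-\nu|\xi|}$ is odd and belongs to $H$.

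On $X=\operatorname{span}\{R_\sigma:\sigma\in\mathbb R\}$, define linear maps by

$$\begin{aligned}
(K_1R_\sigma)(\xi)&=\big(e^{-\sigma}-G(\sigma)q(\sigma,\xi)\big)R'(\xi-\sigma),\\
(K_2R_\sigma)(\xi)&=q(\sigma,\xi)R'(\xi-\sigma).
\end{aligned}$$

By (2.10), these functions belong to $H$. By the definition of $q$, the factor $e^{-\sigma}-G(\sigma)q(\sigma,\xi)$ is also symmetric in $\sigma$ and $\xi$. Since $R'$ is odd, $\langle K_iR_\sigma,R_\xi\rangle$ is antisymmetric. Thus $K_1$ and $K_2$ are skew.

The curve $u(t)=R_{\log t}$ is $C^1$ in $H$, and

$$u'(t)=-t^{-1}R'(\cdot-\log t)=-\big(K_1+G(\log t)K_2\big)u(t).$$

For large $t$, estimate (2.10) gives

$$\|K_iu(t)\|\le\eta(t):=\frac Ct+\frac C{t^2|\delta'(t/\tau)|},$$

and $\eta$ is square integrable by (2.9). Put $\tilde w(t)=(1,G(\log t))$ and $w_n=(1,r_n)$. For large $n$, monotonicity gives $|\tilde w(t)-w_n|\le|r_{n+1}-r_n|$ on $[t_n,t_{n+1})$. So $\tilde w-w$ is square integrable too.

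Fix $\mu>1+\sup r_n$, and let $Y_1,Y_2$ be obtained from $K_1,K_2$ by Lemma 1.4(a). Put $T=I-Y_1$ and $Y=Y_2$. Both operators are firmly nonexpansive, and (1.2) holds with $\beta=\mu$.

In Lemma 1.2 we have $Z_1=Y_1$, and $Z_2$ equals either $Y$ or $Y(I+r_*Y)^{-1}$. Hence $Z_2(v+\mu_2K_2v)=K_2v$ on $X$, with $\mu_2=\mu$ or $\mu_2=\mu+r_*$, respectively. Finally, $\|I-W_n\|\le(1+r_n)/\mu<1$, so every $W_n$ is invertible. Lemma 1.4(b) completes the proof. □

The two theorems meet exactly.

**Corollary 2.3.** *Let $\Phi:[1,\infty)\to[1,\infty)$ be nondecreasing. The following statements are equivalent.*

1. $\displaystyle\int_e^\infty\frac{\log t}{t\,\Phi(t)}\,dt=\infty$.
2. *For every linear problem in a Hilbert space, (1.1) converges in norm from every starting point whenever (1.2) holds and $\sum_{n<N}(r_n-r_*)^2=O(\Phi(N))$ for some $r_*\in[r,\bar r]$.*
3. *Statement 2 holds in the special case where $A=0$, $\alpha_n=1/2$, and $r_n$ decreases to $r_*$.*

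*Proof.* Theorem 2.1 shows that 1 implies 2, and 2 contains 3.

Suppose that the integral is finite. Equivalently, $\psi(z)=e^{2z}/\Phi(\exp e^z)$ is integrable on $(0,\infty)$. Put

$$\chi(y)=\int_0^\infty\frac{\psi(z)}{\cosh(y-z)}\,dz.$$

Then $\chi$ is smooth, positive and integrable, with $|\chi'|\le\chi$ and $|\chi''|\le\chi$. For $y\ge1$, integrating only over $[y-1,y]$ gives $\chi(y)\ge c\,e^{2y}/\Phi(\exp e^y)$.

For $\sigma\ge1$, put $h(\sigma)=\sigma/\chi(\log\sigma)$. Then $0\le(\log h)'\le2/\sigma$, and $(\log h)''$ is bounded. Define

$$\delta(t)=\int_t^\infty s^{-3/2}h(\log s)^{1/2}ds,\qquad t\ge e.$$

The bounds on $h$ give $\delta(t)^2\le Ch(\log t)/t$ and the first condition in (2.9). The integral in (2.9) equals $\int^\infty d\sigma/h(\sigma)=\int^\infty\chi(y)\,dy$, which is finite. Since $h$ is nondecreasing, for large $N$ we have

$$\sum_{3\le n<N}\delta(n)^2\le C\,h(\log N)\log N=\frac{C\log^2N}{\chi(\log\log N)}\le C\Phi(N).$$

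Theorem 2.2 now shows that 3 fails. □

For the usual explicit step sizes, we have the following result.

**Corollary 2.4.** *Let $\alpha_n=\alpha\in(0,1)$, and let $r_n>0$ satisfy $r_n=r_*+n^{-a}(\log n)^b$ for large $n$, where $r_*>0$, $a>0$ and $b\in\mathbb R$. Then (1.1) converges in norm for all starting points and all linear problems in Hilbert spaces satisfying (1.2) iff*

$$a>\tfrac12,\qquad\text{or}\qquad a=\tfrac12\ \text{ and }\ b\le\tfrac12.$$

*Proof.* In these cases $\Sigma_N=O(\log^2N)$, so (2.1) holds. In the remaining cases $\delta(t)=t^{-a}(\log t)^b$ satisfies (2.9) on a half-line. □

Condition (2.1) is not necessary for every individual sequence. For example, periodic parameters give norm convergence for linear problems, by Lemma 1.5 applied to the product over one period. Corollary 2.3 shows that (2.1) is optimal among bounds on the growth of $\Sigma_N$.

We next return to the Banach spaces considered in [21].

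**Theorem 2.5.**

*(a) Let $E$ be uniformly convex and 2-uniformly smooth. For a linear problem in $E$ satisfying (1.2) and $\sum(r_n-r_*)^2<\infty$, the sequence (1.1) converges in norm to a point of $\Omega$.*

*(b) Let $1<p<\infty$, and let the parameters be as in Theorem 2.2. There is a linear problem in $L_p[0,1]$, with $A=0$, for which (1.1) fails to converge in norm for some $x_0$.*

*In particular, for $2\le p<\infty$, constant $\alpha_n$ and $r_n=r_*+n^{-a}$, linear problems in $L_p[0,1]$ always give norm convergence if $a>1/2$, and need not do so if $0<a<1/2$.*

*Proof.* (a) Let $W_n$ be the operator in (1.1), and let $W_n^0$ be the same operator with $r_*$ in place of $r_n$. Write $s=r_n$. For $\phi\in E^*$, put

$$\phi^1=T^*\phi,\qquad\phi^2=J_s^*\phi^1,\qquad\phi^3=\phi^2-sA^*\phi^2,\qquad Q=\|\phi\|^2-\|W_n^*\phi\|^2.$$

Then $\|\phi\|\ge\|\phi^1\|\ge\|\phi^2\|\ge\|\phi^3\|$ and $Q\ge c(\|\phi\|^2-\|\phi^3\|^2)$.

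The smoothness inequality shows that $I-(2\beta/\kappa)A$ is nonexpansive. So Lemma 1.7 and (1.2) give $\|A^*\phi^2\|^2\le CQ$. By (1.3), $J_s=\frac12(I+J_s)J_{s/2}$, and hence $\|\phi^2\|\le\|\frac12(\phi^1+\phi^2)\|$. Lemma 1.7 then gives $\|\phi^1-\phi^2\|^2\le CQ$. Again by (1.3),

$$(W_n-W_n^0)^*\phi=(1-\alpha_n)(s-r_*)\Big[\frac1s(I-r_*A^*)J_{r_*}^*(\phi^2-\phi^1)-A^*\phi^2\Big].$$

The norm of this vector is at most $C|r_n-r_*|\sqrt Q$.

Apply this estimate along a backward orbit $\phi_n=W_n^*\phi_{n+1}$ with $\|\phi_N\|=1$. The corresponding numbers $Q$ have sum at most $1$. Telescoping the products therefore gives

$$\|W_{N-1}\cdots W_k-W_{N-1}^0\cdots W_k^0\|\le C\Big(\sum_{n\ge k}(r_n-r_*)^2\Big)^{1/2}.\tag{2.11}$$

Put $V=TJ_{r_*}(I-r_*A)$. The mean ergodic theorem gives $E=\mathrm{Fix}(V)\oplus\overline{\operatorname{Ran}(I-V)}$. The operators $W_n^0$ commute with $V$. So Lemma 1.6 shows that $W_{N-1}^0\cdots W_k^0x_k$ converges in norm to a point of $\mathrm{Fix}(V)$. By (2.11), $\{x_n\}$ is a Cauchy sequence with limit in $\mathrm{Fix}(V)$.

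If $Vx=x$, none of the three factors of $V$ decreases the norm. Strict convexity then gives $Ax=0$ and $J_{r_*}x=x$, and therefore $Tx=x$. Thus the limit lies in $\Omega$.

(b) Take $T$ and $Y$ from Theorem 2.2, and use Lemma 1.8. Let $-\hat B$ be the generator of the contraction semigroup $\Gamma(e^{-tY})$. Then $\hat B$ is m-accretive, and the Laplace formula for resolvents gives $(I+s\hat B)^{-1}\iota=\iota(I+sY)^{-1}$. Thus $\iota$ carries the nonconvergent orbit for $(T,Y)$ isometrically to an orbit for $(\Gamma(T),\hat B)$. □

## 3. Applications

First, we consider simultaneous iteration with variable weights.

**Theorem 3.1.** *Let $T_1,\dots,T_m$ be linear nonexpansive operators on a Hilbert space. Let $\alpha_n\in[\alpha,\bar\alpha]\subset(0,1)$, and let $w_n$ be probability vectors with $\inf_{n,i}w_{n,i}>0$. If (2.1) holds for $\Sigma_N=1+\sum_{n<N}|w_n-w_*|^2$ with some $w_*$, then*

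$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_iw_{n,i}T_ix_n$$

*converges in norm to the projection of $x_0$ onto $\bigcap_i\mathrm{Fix}(T_i)$.*

*On the other hand, let the parameters be as in Theorem 2.2, with $r_*$ and all $r_n$ in $(0,1)$. Then norm convergence can fail for $m=2$ and $w_n=(1-r_n,r_n)$.*

*Proof.* Put $Z_i=I-T_i$ and $\tau_n=1-\alpha_n$. Then (S2) holds with equality, and (S1) follows from (1.6). Theorem 2.1 gives the first assertion.

For the second, use the curve in the proof of Theorem 2.2 and the identity $K_1+GK_2=(1-G)K_1+G(K_1+K_2)$. Apply Lemma 1.4(a) with $\mu=2$ to $K_1$ and to $K_1+K_2$, obtaining $Z_1$ and $Z_2$. For $T_i=I-Z_i$ we have $\|I-W_n\|\le1/2$, and Lemma 1.4(b) applies. □

Next, we show that Sakai's theorem [16] does not extend from orthogonal projections to linear firmly nonexpansive operators.

**Theorem 3.2.** *There are linear firmly nonexpansive operators $T_1,T_2$ on $\ell_2$, a point $z_0$, and a sequence $\{i_n\}\subset\{1,2\}$ containing both indices among any three consecutive terms, such that $z_{n+1}=T_{i_n}z_n$ does not converge in norm.*

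*Proof.* Let $\{e_k\}_{k\ge0}$ be the standard basis and put $\omega_k=\pi2^{-k-1}$. Define $Q_k$ by $Q_ke_k=-\omega_ke_{k+1}$, $Q_ke_{k+1}=\omega_ke_k$, and $Q_ke_j=0$ otherwise. Let $Q^{\rm ev}$ and $Q^{\rm odd}$ be the sums of the $Q_k$ over even and odd $k$, and put

$$K_1=2Q^{\rm ev}-Q^{\rm odd},\qquad K_2=Q^{\rm odd}-Q^{\rm ev}.$$

For $2^k\le n<2^{k+1}$, let $s_n=1$ if $k$ is even and $s_n=2$ if $k$ is odd. Let $s_0=1$. For $2^k\le t\le2^{k+1}$, put

$$u(t)=\cos\big(\omega_k(t-2^k)\big)e_k+\sin\big(\omega_k(t-2^k)\big)e_{k+1}.$$

This is a continuous curve of unit vectors tending weakly to $0$. It satisfies $\|K_iu(t)\|\le C/t$, and $u'=-(K_1+s_nK_2)u$ on $(n,n+1)$.

Obtain $Z_1,Z_2$ from Lemma 1.4(a) with $\mu=2$. The operators $T_i=I-Z_i$ are invertible and firmly nonexpansive. Put $W_n=T_1T_2^{s_n}$. Expanding the product gives (S2) with $\tau_n=1$ and $w_n=(1,s_n)$.

To check (S1), note that $\|v\|^2-\|T_iv\|^2\ge\langle Z_iv,v\rangle\ge\|v-T_iv\|^2$. If $Q=\|x\|^2-\|W_nx\|^2$, every intermediate vector in the product is therefore within $C\sqrt Q$ of $x$. Both operators occur in the product, so $d(x)^2\le CQ$. The same argument applies to $W_n^*$.

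Lemma 1.4(b) gives a nonconvergent orbit of $\{W_n\}$. It is a subsequence of the orbit obtained by applying the factors one at a time. □

Finally, we turn to nonlinear operators. The bounded operator $Y$ of Theorem 2.2 defines the monotone bifunction $\langle Yx,y-x\rangle$. So the failure of norm convergence also occurs for the equilibrium problems of [21, Theorem 3.4]. For the minimization problem of [21, Theorem 3.2], in contrast, varying the step size never destroys norm convergence.

**Theorem 3.3.** *Let $H$ be a Hilbert space, and let $T,A,B$ be possibly nonlinear, with $\Omega\neq\emptyset$. Assume (1.2) with $\alpha_n=\alpha$, and assume one of the following conditions.*

1. *$\sum(r_n-r_*)^2<\infty$.*
2. *$A=0$, $B=\partial g$ for a proper lower semicontinuous convex function $g$, and $r_*=\bar r$.*

*If the iteration with constant step size $r_*$ converges in norm from every starting point, then so does (1.1). In particular, (1.1) converges in norm if $T$, $A$ and $B$ are odd.*

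*Proof.* Put $S_s=J_s(I-sA)$ and $W=\alpha I+(1-\alpha)TS_{r_*}$, and fix $p\in\Omega$. It suffices to show that

$$\lim_{k\to\infty}\sup_{N\ge k}\|x_N-W^{N-k}x_k\|=0.\tag{3.1}$$

Indeed, if every orbit of $W$ converges in norm, then (3.1) makes $\{x_n\}$ a Cauchy sequence. If the operators are odd, every orbit of $W$ converges by Lemmas 1.5 and 1.6.

Assume condition 1. The mappings $S_{r_n}$ are averaged with a uniform constant, so

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\|x_n-S_{r_n}x_n\|^2.$$

Moreover, $S_sx=J_{r_*}\big(x-r_*Ax+(1-r_*/s)(S_sx-x)\big)$. Hence

$$\|x_{n+1}-Wx_n\|\le C|r_n-r_*|\,\|x_n-S_{r_n}x_n\|.$$

The right side is summable by the Cauchy–Schwarz inequality, and (3.1) follows.

Assume condition 2, and normalize $\min g=0$. Put $y_n=J_{r_n}x_n$. For $v\in H$, put $z=J_{\bar r}v$. The subgradient inequalities at $y_n$ and at $z$ give

$$\begin{aligned}
\|x_n-v\|^2&\ge\|y_n-z\|^2+2\langle(x_n-y_n)-(v-z),\,y_n-z\rangle\\
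&\ge\|y_n-z\|^2-2(\bar r-r_n)\big(g(y_n)-g(z)\big).
\end{aligned}$$

Similarly, $\|x_n-p\|^2\ge\|y_n-p\|^2+2r_ng(y_n)$. Since $g(z)\ge0$, convexity of the squared norm yields

$$\begin{aligned}
\|x_{n+1}-Wv\|^2&\le\|x_n-v\|^2+2(1-\alpha)(\bar r-r_n)g(y_n),\\
\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-2(1-\alpha)r_ng(y_n).
\end{aligned}$$

Take $v=W^{n-k}x_k$ and sum over $k\le n<N$. We obtain

$$\|x_N-W^{N-k}x_k\|^2\le\Big(\frac{\bar r}r-1\Big)\big(\|x_k-p\|^2-\|x_N-p\|^2\big).$$

Since $\|x_n-p\|$ converges, this proves (3.1). □

We do not know whether the full condition (2.1) is sufficient for odd nonlinear operators in Hilbert spaces, or for linear operators in $L_p$ with $p\ne2$.
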